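# Calculating the Number of Goals that Forces a World Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harwood, Faustino and Altair showed that one optimal policy carries information $n\log m$ about a Controlled Markov Process with $n$ states and $m$ actions. We determine when such information becomes a world model. We consider a random sparse environment $X$, stationary or episodic, and $k$ random state rewards. The information in the $k$ optimal policies adds up until it exhausts the entropy of the environment, at $k^*=H(X)/(n\log m)$. Below $k^*$, the policies predict a vanishing fraction of the transitions and do no better than chance on a new goal. Above $k^*$, every nearly optimal agent reveals nearly all transitions. For deterministic episodic environments, $k^*\sim m\log n/\log m$. For stationary environments we also find the exact threshold at every lower level of performance. Below it some agent attains that performance without revealing a model, and above it every such agent reveals a positive fraction of one.

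**Keywords:** World Models, Reinforcement Learning, Information Theory, Phase Transitions.

## 1 Introduction

### 1.1 How many goals does it take to force a world model?

An agent that solves many tasks might hold a model of its environment, or it might hold only a list of answers. Deciding when good behaviour forces a model is part of the agent-like structure problem [2]. Harwood, Faustino and Altair [1] approached this through mutual information, and proved that a single optimal policy carries exactly $n\log m$. Their wider aim is to infer the accuracy of a world model from performance alone. A count of bits does not yet do this, because the bits may be useless for predicting any transition.

We carry out that inference for random environments in which each action has $b$ equally likely successors. The goals are ordinary state rewards, drawn at random. The observer sees the goals and the chosen actions, but no values and no trajectories. The answer is governed by the ratio

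$$k^*=\frac{H(X)}{n\log m}\sim\frac{mb\log(n/b)}{\log m}.$$

- The optimal policies for $k$ goals carry information $(1-o(1))\min\{kn\log m,H(X)\}$ (Theorem 3.4).
- With $0.99k^*$ goals they hold 99% of the information in the environment. Even so, they predict almost none of its transitions (Theorem 3.6).
- With $1.01k^*$ goals, any agent whose average return is close to optimal reveals almost all transitions (Theorem 3.8).
- In stationary environments, attaining a fraction $\rho$ of the optimal return forces a partial model exactly when $k$ passes $H(X)/(nR(\rho))$, for an explicit function $R$ (Theorem 3.10).

For example, in a deterministic episodic world with two actions, a model appears abruptly at about $2\log_2 n$ goals.

### 1.2 Related work

The idea that good control requires a model goes back to Conant and Ashby [3]. Richens and Everitt [4] extract causal models from agents that adapt to interventions. Richens et al. [5] extract transition probabilities from agents that achieve multi-step temporal goals. Later work treats stochastic agents and partial observability [6], average regret [7] and partial models [8]. The results in [5–7] hold in every communicating environment, but they query goals built to test individual transitions. Ours hold on average over environments, use goals that were not designed as tests, and have matching lower bounds.

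For ordinary rewards, Letcher et al. [9] recover the dynamics from numerical $Q$-values. Batra [10] keeps only the optimal actions, and shows that even all state rewards together do not determine a strictly positive kernel. We also keep only the actions, and find how many rewards are needed when the kernel is sparse.

All-or-nothing transitions are known in sparse regression [11]. The closest mathematical work is that of Niles-Weed and Zadik [12], who prove one for the sparse Gaussian perceptron. A single state with two actions and a greedy policy gives a signed version of their model. We borrow their idea of deducing "nothing" from "all" by concavity of information. The subset-by-subset likelihood test in Appendix B comes from channel coding and support recovery [13]. The function $R$ is a rate–distortion function, attained by the logit rule of rational inattention [14], and its converse proof here is in the spirit of list decoding [15]. The new difficulties are decisions that depend on the unknown environment through planning, and agents whose errors follow no prescribed noise law.

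## 2 Setup

Logarithms are natural, $m\ge2$ is fixed, and limits are taken as $n\to\infty$.

### 2.1 Environments

Let $S$ be a set of $n$ states at which an action in $\{1,\dots,m\}$ is chosen. Each $s\in S$ has a pool $U_s$ of $w$ possible successors. A **row** at $s$ is a tuple $x=(x_1,\dots,x_m)$ of disjoint $b$-element subsets of $U_s$. Action $a$ leads to a uniformly random element of $x_a$. The $d=mb$ states appearing in a row are its **targets**.

The environment $X=(X(s))_{s\in S}$ has independent, uniformly random rows. We study two families.

- **Stationary.** Here $U_s=S$ and $w=n$. We assume $b/(\log n)^2\to\infty$ and $b/n\to0$.
- **Episodic.** Here $b\ge1$ and a horizon $T\ge1$ are fixed. There are layers $0,\dots,T$ of $w$ states each, and $U_s$ is the layer after that of $s$. Layer $T$ is terminal and the others form $S$, so $n=Tw$. The case $b=1$ is deterministic.

### 2.2 Rewards

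A **goal** $r$ gives each state an independent standard Gaussian reward. An increasing affine map puts these rewards in $(0,1)$, as in [1], without changing the optimal policy. The goals $\mathbf r=(r_1,\dots,r_k)$ are independent of one another and of $X$.

The starting state $S_0$ is uniform on $S$. In the stationary family, the value of a policy $\pi$ is

$$V_\pi(X,r)=\sum_{t\ge1}c_t\,\mathbb E_\pi[r(S_t)],\qquad c_t\ge0,\quad\sum_tc_t=1,$$

or else its long-run average reward. Up to normalisation, this includes all three objectives of [1]. In the episodic family, the value is the expected sum of $\gamma^tr(S_t)$ from $t=1$ through the terminal layer, for a fixed $\gamma\in(0,1]$.

### 2.3 Policies and Agents

A policy is a map $\pi:S\to\{1,\dots,m\}$. Let $\Pi=(\Pi_1,\dots,\Pi_k)$ be the optimal policies for the $k$ goals, with ties broken by a fixed rule.

An **agent** is a random tuple of policies $W=(W_1,\dots,W_k)$ with an arbitrary conditional law given $(X,\mathbf r)$. It may be trained on all goals together, and may place its mistakes so as to hide what it knows. Its **performance** is

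$$\rho(W)=\frac{\frac1k\sum_j\mathbb E\,V_{W_j}(X,r_j)}{\mathbb E\,V_{\Pi_1}(X,r_1)}.$$

A fixed policy has performance $0$, and $\Pi$ has performance $1$.

### 2.4 Mutual Information and Model Accuracy

There are $N=w!/((w-d)!\,b!^m)$ rows at each state. Hence $H(X)=n\log N$ and

$$\log N=d\log(w/b)+O(d),\qquad k^*=\frac{\log N}{\log m},\qquad \frac{k^*}{d}\to\infty. \tag{1}$$

The **overlap** of two rows is $\operatorname{ov}(x,x')=\frac1d\sum_a|x_a\cap x'_a|$. It equals one minus the average total variation distance between their next-state distributions. The **model accuracy** of some data is

$$\theta=\max_{\hat X}\ \mathbb E\,\frac1n\sum_s\operatorname{ov}(\hat X(s),X(s)),$$

where $\hat X$ ranges over environments computed from the data. We write $\theta(W)$ when the data are $(\mathbf r,W)$. A blind guess has accuracy $b/w\to0$.

## 3 Results

A table of $k$ policies has $nk$ entries, each with $m$ possible values. It therefore has no room to describe $X$ until $k$ reaches $k^*$. We show that this counting bound is attained, and that almost no transitions can be predicted before it is reached.

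### 3.1 Proof Strategy and Notation

We compare every agent with a reference table that can be analysed one row at a time. We first show that this table determines the environment at the counting bound. Its entries must then be almost uniform before that bound, which rules out prediction.

**Scores.** Fix a goal $r$. In the stationary family put $Y(u)=r(u)$. In the episodic family put $Y(u)=r(u)$ on the terminal layer, and elsewhere use the Bellman recursion

$$Y(u)=r(u)+\gamma\max_a\frac1b\sum_{v\in X_a(u)}Y(v).$$

The **scores** of any candidate row $x$ at $s$ are $Z_a(x)=b^{-1/2}\sum_{u\in x_a}Y(u)$. We also write $\xi_a(x)=b^{-1/2}\sum_{u\in x_a}r(u)$.

Given $X$, the $\xi_a(x)$ are independent standard Gaussians, and $Z(x)-\xi(x)$ is independent of them. A difference of two scores therefore has density at most $1$, so

$$P(\text{two scores of }x\text{ are within }t\mid X)\le m^2t. \tag{2}$$

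**The reference table.** For $0<\beta<\infty$ let $q_\beta(a\mid z)=e^{\beta z_a}/\sum_{a'}e^{\beta z_{a'}}$, and let $q_\infty$ choose the largest score. The table $G$ has an entry $G_j(s)$ for each goal and state. Given $(X,\mathbf r)$, the entries are drawn independently from $q_\beta$ applied to the scores of $X(s)$ under $r_j$. We write $G(s)=(G_1(s),\dots,G_k(s))$.

We take $\beta=\infty$ unless stated otherwise, and use finite $\beta$ only in the stationary family. In the episodic family, backward induction gives $G=\Pi$ almost surely. With $Z\sim\mathcal N(0,I_m)$, put

$$\mu=\mathbb E\max_aZ_a,\qquad J_\beta=\log m-\mathbb E\,H(q_\beta(\cdot\mid Z)),\qquad k_\beta=\frac{\log N}{J_\beta}.$$

Thus $J_\infty=\log m$ and $k_\infty=k^*$.

Brackets $\langle\cdot\rangle$ denote expectation, with a further average over a uniform state $s$ and goal $j$. Inside them, $Z_W$ is the score of the action $W_j(s)$ in the true row.

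**Lemma 3.1.** *Uniformly over $k$ and over agents:*

1. *In the stationary family, $\rho(W)=\langle Z_W\rangle/\mu+o(1)$.*
2. *In both families, $\langle\mathbf 1\{W\ne G\}\rangle\le C\sqrt{1-\rho(W)}+o(1)$ for a constant $C$.*

The proof is in Appendix A. We will combine it with Fano's inequality. If two tables differ in an expected fraction $e$ of their entries, the entropy of either given the other is at most $nk(h(e)+e\log m)$, where $h$ is binary entropy. Hence

$$H(G\mid\Pi)+H(\Pi\mid G)=o(H(X))\qquad\text{when }k=O(k^*). \tag{3}$$

**Clean rows.** In the stationary family let $D(u)=\{u\}$, and call every row clean. In the episodic family let $D(u)$ consist of $u$ and its descendants. There, a row is **clean** if the sets $D(u)$ of its targets are pairwise disjoint, and no target reaches any state by two different paths.

Given $X$, the values $Y(u)$ at the targets of a clean row are independent and identically distributed. The true row $X(s)$ is clean with probability $1-o(1)$. Indeed, in the episodic family only boundedly many targets are drawn below $s$, and each repeats an earlier one with probability $O(1/w)$.

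**Lemma 3.2.** *Fix $X$ and a clean row $x$ at $s$. For a random goal $r$, draw $g$ from $q_\beta(\cdot\mid Z(x))$. Then $\mathbb E[r(u)\mathbf 1\{g=a\}]$ equals $\kappa/\sqrt b$ for $u\in x_a$, and is at most $0$ for all other $u\in U_s$. The constant $\kappa>0$ does not depend on $n$, $X$ or $x$, though it may depend on the layer.*

*Proof.* Let $\kappa=\mathbb E[\xi_a(x)\mathbf 1\{g=a\}]$. The joint law of $\xi(x)$ and $Z(x)$ is the same for every $n$ and every clean row in a given layer. It is also symmetric in the actions. Since $P(g=a\mid\xi_a(x))$ is strictly increasing, $\kappa>0$.

The $b$ states of $x_a$ contribute equally, which gives the first claim. Suppose $u$ is a target of another action. The expectations for $u$ sum to zero over the $m$ actions, so symmetry gives the value $-\kappa/((m-1)\sqrt b)$. If $u$ is not a target, then $r(u)$ is independent of $g$. ∎

### 3.2 Mutual Information for Many Goals

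**Lemma 3.3.** *For fixed $\beta\in(0,\infty]$ and $k=\lceil k_\beta\rceil$, we have $H(X\mid\mathbf r,G)=o(H(X))$.*

The proof is in Appendix B.

**Theorem 3.4.** *In both families, uniformly over $k\ge1$,*

$$I(X;\Pi\mid\mathbf r)=(1-o(1))\min\{kn\log m,\ H(X)\}.$$

*Proof.* Call the left side $I_k$. It is at most $H(X)$. It also equals $H(\Pi\mid\mathbf r)$, which is at most $kn\log m$.

The increment $I_j-I_{j-1}$ is the entropy of $\Pi_j$ given $r_j$ and the earlier pairs $(r_i,\Pi_i)$. These pairs are exchangeable and conditioning reduces entropy, so the increments are non-increasing. With $K=\lceil k^*\rceil$, it follows that $I_k\ge\min\{1,k/K\}I_K$. Lemma 3.3 and (3) give $I_K=(1-o(1))H(X)$, and $K/k^*\to1$. ∎

The quantity $H(\Pi\mid\mathbf r)$ is also the least average description length of the policies, given the goals. So no representation improves by more than a vanishing fraction on the cheaper of a lookup table and a complete model.

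### 3.3 Reward Maximisation below the Threshold

The next lemma allows the observer some extra advice $M$. A **new goal** is one drawn independently of everything else.

**Lemma 3.5.** *Fix $\beta\in(0,\infty]$ and $\varepsilon\in(0,1)$, and let $k=\lfloor(1-\varepsilon)k_\beta\rfloor$. Let $\mathcal D=(\mathbf r,G,M)$, where $M$ is discrete and $H(M\mid\mathbf r,G)=o(H(X))$. Then the model accuracy of $\mathcal D$ tends to $0$.*

*Moreover, let $G'$ be the reference policy for a new goal $r'$. Any policy computed from $(\mathcal D,r')$ agrees with $G'$ on an expected fraction at most $1/m+o(1)$ of states.*

*Proof.* Fix an estimator $\hat X$ and put $F_{s,a}=\hat X_a(s)\cap X_a(s)$. Given $\hat X$, these sets take at most $2^{nd}$ values together. By (1), we may include them in $M$.

Write $J=J_\beta$ and $K=\lceil k_\beta\rceil$. Each entry of $G$ has entropy at most $\log m$, and has entropy $\log m-J$ given $(X,\mathbf r)$. So $I(X;G\mid\mathbf r)\le knJ$, and

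$$H(X\mid\mathcal D)\ge(K-k)nJ-o(H(X)).$$

By Lemma 3.3, adding $K-k$ new goals and their reference policies reduces this to $o(H(X))$. These additions are independent and identically distributed given $(X,\mathcal D)$. Their joint information is therefore at most $K-k$ times that of one. Hence $I(X;G'\mid r',\mathcal D)\ge nJ-o(n)$, which means

$$H(G'\mid r',\mathcal D)\ge n\log m-o(n).$$

Let $f_{s,a}=P(G'(s)=a\mid r',\mathcal D)$. Subadditivity of entropy and Pinsker's inequality give

$$\frac1n\sum_{s,a}\mathbb E(f_{s,a}-1/m)^2\to0. \tag{4}$$

This proves the claim about the new goal.

Now let $\chi=b^{-1/2}\sum_{u\in F_{s,a}}r'(u)$. It is a function of $(r',\mathcal D)$ with mean zero and variance at most one. Therefore

$$\mathbb E[\chi\mathbf 1\{G'(s)=a\}]=\mathbb E[\chi(f_{s,a}-1/m)]\le\sqrt{\mathbb E(f_{s,a}-1/m)^2}.$$

Condition instead on $(X,\mathcal D)$ and apply Lemma 3.2. The left side then equals $\kappa\,\mathbb E|F_{s,a}|/b+o(1)$, where the error comes from unclean rows. By (4), the average of $\mathbb E|F_{s,a}|/b$ tends to zero. This average is the accuracy of $\hat X$. ∎

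**Theorem 3.6.** *In both families, if $k\le(1-\varepsilon)k^*$ for a fixed $\varepsilon>0$, then $\theta(\Pi)\to0$. Any policy computed from $(\mathbf r,\Pi)$ and a new goal agrees with that goal's optimal policy on an expected fraction at most $1/m+o(1)$ of states.*

*Proof.* More goals can only help, so take $k=\lfloor(1-\varepsilon)k^*\rfloor$. By (3), Lemma 3.5 applies with $M=\Pi$. By Lemma 3.1, the new optimal policy differs from $G'$ on a vanishing expected fraction of states. ∎

### 3.4 Reward Maximisation above the Threshold

The **pattern** of a row is the list of its highest-scoring actions for the $k$ goals. Above the threshold, the true pattern identifies the row even after a small fraction of its entries are changed.

**Lemma 3.7.** *Fix $\varepsilon,\eta_0>0$ and let $k=\lceil(1+\varepsilon)k^*\rceil$. There are a constant $\tau>0$ and a property of rows, called being* typical, *such that for each $s$, with probability $1-o(1)$:*

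1. *$X(s)$ is typical.*
2. *Every typical row at $s$ whose pattern differs from $G(s)$ in at most $\tau k$ places has overlap at least $1-\eta_0$ with $X(s)$.*

*Whether a given row is typical depends only on $\mathbf r$ and, in the episodic family, on the rows at its targets and their descendants.*

The proof is in Appendix B.

**Theorem 3.8.** *In both families, for every $\varepsilon,\eta>0$ there is $\delta>0$ such that the following holds for all large $n$. If $k\ge(1+\varepsilon)k^*$, then every agent satisfies*

$$\rho(W)\ge1-\delta\quad\Longrightarrow\quad\theta(W)\ge1-\eta.$$

*For such an agent, the optimal policy for a new goal can be predicted from $(\mathbf r,W)$ and that goal on an expected fraction at least $1-\eta$ of states.*

*Proof.* Keep only the $\lceil(1+\varepsilon)k^*\rceil$ indices $j$ with the largest $\mathbb E V_{W_j}(X,r_j)$. This gives an agent with no worse performance, so we may assume that $k$ has this value.

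Draw $X'$ from the posterior of $X$ given $(\mathbf r,W)$, and let $G'$ be its reference table for the same goals. The triples $(X',\mathbf r,W)$ and $(X,\mathbf r,W)$ have the same law. Lemma 3.1 therefore gives $\langle\mathbf 1\{G\ne G'\}\rangle\le2C\sqrt\delta+o(1)$.

Apply Lemma 3.7 with a small $\eta_0$. Call $s$ *regular* if its conclusions hold at $s$ for both environments, and $G(s)$ and $G'(s)$ differ in at most $\tau k$ places. By Markov's inequality, the expected fraction of irregular states is at most

$$e=2C\sqrt\delta/\tau+o(1).$$

*Stationary family.* Patterns and typicality do not depend on the rest of the environment. So $\operatorname{ov}(X(s),X'(s))\ge1-\eta_0$ at regular states, and $X'$ has accuracy at least $1-\eta_0-e$.

For a new goal, predict the reference policy of $X'$. At a regular state, the two score vectors have mean squared distance at most $2m\eta_0$. By (2), their maximisers differ with probability at most $m^2t+8m\eta_0/t^2$, for any $t>0$. The reference policy of $X$ agrees with the optimal one on a fraction $1-o(1)$ of states. Choosing $t$, then $\eta_0$, then $\delta$ small proves both claims.

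*Episodic family.* Take $\eta_0<1/d$, so that overlap at least $1-\eta_0$ means equality. Call all terminal states *settled*. Call $s\in S$ settled if $X'(s)=X(s)$ and all its targets are settled.

Suppose $s$ is regular and all targets of $X'(s)$ are settled. Then that row has the same pattern and typicality in both environments. Lemma 3.7 gives $X'(s)=X(s)$, so $s$ is settled.

Let $p_t$ be the expected fraction of unsettled states in layer $t$. The number of rows of $X'$ containing a given state of layer $t+1$ is $\operatorname{Bin}(w,d/w)$, with second moment at most $(d+1)^2$. Cauchy–Schwarz gives

$$p_t\le Te+(d+1)\sqrt{p_{t+1}},\qquad p_T=0.$$

Since $T$ and $d$ are fixed, every $p_t$ is below $\eta$ when $\delta$ is small and $n$ is large. At a settled state, $X'$ has the correct row and the correct optimal action for every goal. ∎

For optimal episodic agents, the threshold is attained by a polynomial-time algorithm.

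**Theorem 3.9.** *In the episodic family, with $k=\lceil(1+\varepsilon)k^*\rceil$, an expected fraction $1-o(1)$ of the rows can be recovered exactly from $(\mathbf r,\Pi)$ using $O(kn^{mb+1})$ arithmetic operations.*

*Proof.* Work backwards through the layers. Compute values on the next layer from the rows already decoded. At each state $s$, output the first row whose pattern under these values is $\Pi(s)$, or a fixed row if there is none. This takes $O(nkN)$ operations.

Define settled states and $p_t$ as above, with the decoded environment in place of $X'$. Fix $s$ in layer $t$, and condition on $\mathbf r$ and the true later layers. These determine the decoded later layers, while $X(s)$ remains uniform.

Call a row $x$ *sound* if its targets are settled and the conclusions of Lemma 3.7, with $\eta_0<1/d$, hold when $X(s)=x$. A sound row has the same pattern under true and decoded values, and distinct sound rows have distinct patterns. Each unsound row can therefore be confused with at most one sound row.

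If a fraction $f$ of rows is unsound, then $s$ is unsettled with probability at most $2f$. Since $\mathbb Ef\le dp_{t+1}+o(1)$, induction gives $p_t\to0$ for every layer. ∎

### 3.5 Imperfect Reward Maximisation

We now consider any performance level $\rho\in(0,1)$ in the stationary family. For $Z\sim\mathcal N(0,I_m)$, define

$$\Lambda(\beta)=\mathbb E\log\Big(\frac1m\sum_ae^{\beta Z_a}\Big).$$

This function is smooth and strictly convex. Its derivative $\Lambda'(\beta)=\mathbb E\sum_aq_\beta(a\mid Z)Z_a$ rises from $0$ to $\mu$. Let $\beta(\rho)$ solve $\Lambda'(\beta)=\rho\mu$, and put

$$R(\rho)=\max_{\beta\ge0}\{\beta\rho\mu-\Lambda(\beta)\}=J_{\beta(\rho)},\qquad k^*(\rho)=\frac{H(X)}{nR(\rho)}.$$

The function $R$ increases continuously from $0$ to $\log m$. Thus $k^*(\rho)/k^*$ tends to $1$ as $\rho\to1$. For small $\rho$ it is of order $\rho^{-2}$.

**Theorem 3.10.** *In the stationary family, fix $\rho,\varepsilon\in(0,1)$.*

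1. *If $k\le(1-\varepsilon)k^*(\rho)$, there are agents with $\rho(W)\ge\rho$ for all large $n$ and with $\theta(W)\to0$.*
2. *There is $c=c(m,\rho,\varepsilon)>0$ such that, for all large $n$ and all $k\ge(1+\varepsilon)k^*(\rho)$, every agent with $\rho(W)\ge\rho$ has $\theta(W)\ge c$.*

*Proof.* For part 1, choose $\rho'>\rho$ so close to $\rho$ that $k\le(1-\varepsilon/2)k^*(\rho')$. Let the agent be the reference table with $\beta=\beta(\rho')$. Its performance tends to $\rho'$ by Lemma 3.1. Its accuracy tends to zero by Lemma 3.5.

For part 2, the idea is that an agent which hides its environment must perform equally well in many unrelated ones. We show that one table cannot do this.

Put $\beta=\beta(\rho)$, $q=q_\beta$, $R=R(\rho)$ and $\theta=\theta(W)$. The true scores are standard Gaussian, so Lemma 3.1 gives

$$\langle\log(m\,q(W\mid Z))\rangle=\beta\langle Z_W\rangle-\Lambda(\beta)\ge R-o(1). \tag{5}$$

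Fix an integer $L$. Draw $X^1,\dots,X^L$ independently from the posterior given $(\mathbf r,W)$. Each satisfies (5) with the same table $W$.

For a tuple $\mathbf x=(x^1,\dots,x^L)$ of rows and a goal $r$, define

$$\Phi(\mathbf x,r)=\max_a\prod_{\ell=1}^L\big(m\,q(a\mid Z(x^\ell))\big),\qquad \bar\Phi(\mathbf x)=\mathbb E_r\Phi(\mathbf x,r)\le m^L.$$

For each of the $N^L$ fixed tuples, $\prod_j\big(\Phi(\mathbf x,r_j)/\bar\Phi(\mathbf x)\big)$ has mean one. Bounding a maximum by a sum and using Jensen's inequality gives

$$\mathbb E\max_{\mathbf x}\sum_{j=1}^k\log\frac{\Phi(\mathbf x,r_j)}{\bar\Phi(\mathbf x)}\le L\log N.$$

Evaluate this at $\mathbf x(s)=(X^1(s),\dots,X^L(s))$, and bound $\Phi$ from below by taking $a=W_j(s)$. Averaging over $s$ and using (5), we obtain

$$R-o(1)\le\frac{\log N}{k}+\frac1L\langle\log\bar\Phi(\mathbf x(s))\rangle. \tag{6}$$

For a fixed tuple, the scores form a Gaussian vector of dimension $Lm$. Its covariances are $|x^\ell_a\cap x^{\ell'}_{a'}|/b$. When the covariance is the identity,

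$$\bar\Phi\le\sum_a\prod_\ell\mathbb E\big[m\,q(a\mid Z(x^\ell))\big]=m.$$

The function $\Phi$ is bounded and continuous in the scores, so $\bar\Phi$ is continuous in their covariance. Hence there is $\sigma=\sigma(L,m,\beta)>0$ such that $\bar\Phi\le2m$ whenever

$$|x^\ell_a\cap x^{\ell'}_{a'}|\le\sigma b\qquad\text{for all }\ell\ne\ell'\text{ and all }a,a'. \tag{7}$$

For $\ell\ne\ell'$, the pair $(X^\ell,X^{\ell'})$ has the law of $(X,X^{\ell'})$. Each of the $m$ cyclic relabellings of the actions of $X^{\ell'}$ is a randomised estimator, and so has accuracy at most $\theta$. Summing over these relabellings gives

$$\sum_{a,a'}\langle|X^\ell_a(s)\cap X^{\ell'}_{a'}(s)|\rangle\le m^2b\,\theta.$$

Thus (7) fails at a random state with probability at most $L^2m^2\theta/\sigma$. Substituting in (6),

$$R-o(1)\le\frac{R}{1+\varepsilon}+\frac{\log(2m)}{L}+\frac{L^2m^2\log m}{\sigma}\,\theta.$$

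Choose $L$ with $\log(2m)/L\le\varepsilon R/(2+2\varepsilon)$. The inequality then bounds $\theta$ below by a positive constant. ∎

A partial model is the most that part 2 can promise. An agent can follow $G$ on a fixed fraction $\rho'>\rho$ of the states and act blindly elsewhere. Its accuracy is then at most $\rho'+o(1)$, for every $k$.

*Remark.* The observer need not know how the agent was built. For fixed $n$ and $k$, both agents and randomised estimators are functions from $\mathbf r$ to a finite product of simplices. They form convex, weakly compact subsets of $L^2$, as do the agents meeting a performance bound. Expected overlap is bilinear and separately weakly continuous, so Sion's minimax theorem [16] lets us exchange the minimum over agents with the maximum over estimators. In each of Theorems 3.8 and 3.10, one randomised estimator therefore attains the guaranteed accuracy against all eligible agents.

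## 4 Conclusion

In these environments, $n\log m$ is the amount of information that each additional goal contributes. The contributions add until they equal the entropy of the environment, and only then do they allow transitions to be predicted or new goals to be solved. Information about the world and a usable model of it can therefore be very far apart. In the stationary family, the curve $knR(\rho)=H(X)$ gives the exact boundary at which performance starts to require a model.

As in [1], a model here means something an observer can extract from behaviour. The results make no claim about how the agent stores it. They also rely on the priors above and on independent Gaussian goals.

Optimal play in the stationary family is nearly greedy, whereas in the episodic family it requires multi-step planning. We have not proved the threshold for unlayered environments with bounded $b$, where cycles obstruct the backward induction. Extending Theorem 3.10 to the episodic family also remains open.

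## Appendix

### A Proof of Lemma 3.1

**Part 1.** We use the following consequence of the matrix Chernoff bound [17, Theorem 1.1]. Take independent positive semidefinite $n\times n$ matrices of norm at most $\ell$, and suppose the mean of their sum has norm at most $\lambda$. For $t\ge\lambda$, their sum has norm at least $t$ with probability at most $n(e\lambda/t)^{t/\ell}$.

Let $\bar P$ be the matrix with all entries $1/n$. Let $v_{s,a}$ be the next-state probability vector of $(s,a)$ minus the uniform vector. Then

$$\|v_{s,a}\|^2\le\frac1b,\qquad\sum_s\mathbb E\,v_{s,a}v_{s,a}^\top=\frac{n/b-1}{n-1}(I-\bar P).$$

Apply the bound with $\ell=\lambda=1/b$ and $t=(\log n)/b$. Outside an event of probability at most $mn(e/\log n)^{\log n}$, we have $\|\sum_sv_{s,a}v_{s,a}^\top\|\le(\log n)/b$ for every $a$.

Let $P_\pi$ be the row-stochastic transition matrix of $\pi$, and put $\Delta=P_\pi-\bar P$. Since $\Delta^\top\Delta\preceq\sum_{s,a}v_{s,a}v_{s,a}^\top$, outside the same event

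$$\|\Delta\|^2\le\frac{m\log n}{b}\qquad\text{for all }\pi.$$

Let $\nu$ be the uniform row vector. From $\nu\bar P=\nu$ and $\Delta\bar P=0$ we get $\nu P_\pi^t=\nu\sum_{i=0}^t\Delta^i$. For large $n$ and every $t\ge1$, it follows that

$$\sqrt b\,|\nu P_\pi^tr-\nu P_\pi r|\le2\sqrt b\,\|\Delta\|^2\frac{\|r\|}{\sqrt n}\le\frac{2m\log n}{\sqrt b}\cdot\frac{\|r\|}{\sqrt n}.$$

The right side has expectation $o(1)$. On the exceptional event, which is independent of $r$, the left side is at most $2\sqrt b\,\|r\|_\infty$. That event also contributes $o(1)$.

The value $V_\pi$ is an average of the numbers $\nu P_\pi^tr$, or a limit of such averages. Also $\sqrt b\,\nu P_\pi r=\frac1n\sum_sZ_{\pi(s)}(X(s))$. Hence

$$\mathbb E\max_\pi\Big|\sqrt b\,V_\pi-\frac1n\sum_sZ_{\pi(s)}(X(s))\Big|\to0.$$

In particular $\sqrt b\,\mathbb EV_{\Pi_1}\to\mu$, and part 1 follows.

**Part 2.** We first show that

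$$\langle Z_G-Z_W\rangle\le C'(1-\rho(W))+o(1).$$

In the stationary family this follows from part 1, since $\langle Z_G\rangle=\mu$. In the episodic family, the loss in value from a starting state is at least $\gamma b^{-1/2}$ times the score lost by the first action. Moreover $\mathbb EV_{\Pi_1}$ is bounded, because boundedly many states are reachable from any state. This gives the same inequality.

By (2) and Markov's inequality, $\langle\mathbf 1\{W\ne G\}\rangle\le m^2t+\langle Z_G-Z_W\rangle/t$. Optimising over $t$ finishes the proof. ∎

### B Proofs of Lemmas 3.3 and 3.7

Fix $s$, $\beta$ and $\varepsilon>0$. Write $q=q_\beta$ and $J=J_\beta$, and take $k=\lceil(1+\varepsilon)k_\beta\rceil$. Fix $\alpha>0$ and put $\zeta=\varepsilon\alpha J/(8+8\varepsilon)$. Choose $\tau_0\in(0,1/2)$ with $h(\tau_0)+\tau_0\log m\le\zeta$.

#### B.1 The information in a subset of targets

Fix $X$ and a clean row $x$, and draw $g$ from $q(\cdot\mid Z(x))$ for a random goal. Number the targets $1,\dots,d$, and let $Y_i$ be their values. For a subset $A$ of targets, independence of the values gives

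$$I(g;Y_A)=\sum_{i\in A}I(g;Y_i\mid Y_{A\cap\{1,\dots,i-1\}})\le\sum_{i\in A}I(g;Y_i\mid Y_1,\dots,Y_{i-1}).$$

The terms on the right sum to $J$ over all $d$ targets. The left side is unchanged if $A$ is moved by a permutation preserving the partition $\{x_1,\dots,x_m\}$. These permutations act transitively on the targets. Averaging over them gives

$$I(g;Y_A)\le\frac{|A|}{d}J. \tag{8}$$

#### B.2 Typical pairs

Let $p_A(a\mid r)=P(g=a\mid Y_A)$, and write $Z^j(x)$ for the scores under goal $r_j$. For a list $\mathbf g\in\{1,\dots,m\}^k$, call $(x,\mathbf g)$ a **typical pair** if $x$ is clean and, for every subset $A$ of its targets,

$$\prod_jq(g_j\mid Z^j(x))>e^{k[(1-|A|/d)J-\zeta]}\prod_jp_A(g_j\mid r_j). \tag{9}$$

When $\beta=\infty$, this forces $\mathbf g$ to be the pattern of $x$. In that case we call the row $x$ **typical**. This property has the dependence stated in Lemma 3.7.

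We claim that $(X(s),G(s))$ is typical with probability $1-o(1)$. Condition on $X$ with $x=X(s)$ clean, and let

$$\iota=\log\frac{q(g\mid Z(x))}{p_A(g\mid r)}.$$

By (8), $\mathbb E\iota=J-I(g;Y_A)\ge(1-|A|/d)J$. Also $\mathbb Ee^{-\iota}\le1$ and $\mathbb Ee^{\iota}\le\mathbb E[1/p_A(g\mid r)]\le m$.

Chernoff's bound now shows that (9) fails with probability at most $e^{-c'k}$, where $c'>0$ depends only on $m$ and $\zeta$. There are $2^d$ subsets and $k/d\to\infty$, which proves the claim.

#### B.3 Counting rival rows

Let $B$ be the set of $u\in U_s$ for which $D(u)$ meets $D(v)$ for some target $v$ of $X(s)$. In the stationary family $|B|=d$.

In the episodic family, expose the descendants of $s$ first. Exploring from a non-target $u\in U_s$ then hits them with probability $O(1/w)$, so $\mathbb E|B|=O(1)$. In both families, therefore, $|B|\le d\log(w/b)$ with probability $1-o(1)$. Condition on such an $X$.

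The inequality $\binom yi\le(y/c)^ie^c$ holds for all $c>0$. Use it with $c=b$ and $c=d$. The number of rows with exactly $i$ targets outside $B$ is then at most

$$\binom wi\binom{|B|}{d-i}m^d\le(w/b)^ie^b\,(em\log(w/b))^d=N^{i/d+o(1)}, \tag{10}$$

uniformly in $i$.

Fix a clean row $x'$ of this kind, and let $A$ be its targets inside $B$. Let $\mathbf g'$ be obtained from $G(s)$ by adding, modulo $m$, a fixed vector with at most $\tau_0k$ nonzero entries. There are at most $e^{k\zeta}$ such vectors.

The sets $D(u)$ of the $i$ outside targets are disjoint from those of the true targets, by the definition of $B$. They are also disjoint from those of $A$, since $x'$ is clean. So the values at these $i$ targets are independent of $G(s)$ and the values on $A$ taken together.

Conditional on $G(s)$ and the values on $A$, the left side of (9) for $(x',\mathbf g')$ therefore has mean $\prod_jp_A(g'_j\mid r_j)$. Markov's inequality gives

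$$P\big((x',\mathbf g')\text{ is typical}\big)\le e^{-k(iJ/d-\zeta)}\le N^{-(1+\varepsilon)i/d}e^{k\zeta}.$$

Sum over the error vectors and all clean rows with $i\ge\alpha d$. By (10) and the choice of $\zeta$, the total is at most $dN^{-\varepsilon\alpha+o(1)}e^{2k\zeta}\to0$.

Let $\mathcal L$ be the set of clean rows with fewer than $\alpha d$ targets outside $B$. It depends only on $X$. Using (10) once more for its size, we have shown that the following hold together with probability $1-o(1)$:

- **(i)** The pair $(X(s),G(s))$ is typical.
- **(ii)** $|\mathcal L|\le N^{2\alpha}$.
- **(iii)** If $(x',\mathbf g')$ is typical and $\mathbf g'$ differs from $G(s)$ in at most $\tau_0k$ places, then $x'\in\mathcal L$.

#### B.4 Proof of Lemma 3.3

Suppose we know $\mathbf r$, $G(s)$ and, in the episodic family, the rows in later layers. We can then list all rows forming a typical pair with $G(s)$. By (i)–(iii), with probability $1-o(1)$ this list contains $X(s)$ and has at most $N^{2\alpha}$ members. The conditional entropy of $X(s)$ is therefore at most $\log2+(2\alpha+o(1))\log N$.

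Apply the chain rule over states, taking later layers first. This gives $H(X\mid\mathbf r,G)\le(2\alpha+o(1))H(X)$.

Discarding all but $\lceil k_\beta\rceil$ goals increases this entropy by at most

$$(\varepsilon k_\beta+1)\,n\log m=\Big(\frac{\varepsilon\log m}{J}+o(1)\Big)H(X).$$

Since $\alpha$ and $\varepsilon$ were arbitrary, the lemma follows. ∎

#### B.5 Proof of Lemma 3.7

Take $\beta=\infty$ and condition on $X$ with $x=X(s)$ clean. Let $x'$ be a clean row with $\operatorname{ov}(x,x')<1-\eta_0$. Let $g$ and $g'$ be the highest-scoring actions of $x$ and $x'$ for one random goal.

Applying Lemma 3.2 to each row gives

$$\mathbb E\,\xi_g(x)=m\kappa,\qquad\mathbb E\,\xi_{g'}(x)\le m\kappa\operatorname{ov}(x,x').$$

Since $(\xi_g(x)-\xi_{g'}(x))^2\le2\sum_a\xi_a(x)^2$, Cauchy–Schwarz yields

$$m\kappa\eta_0\le\sqrt{2m\,P(g\ne g')}.$$

Thus $P(g\ne g')\ge p$, where $p=m\kappa^2\eta_0^2/2$ and we take the smallest $\kappa$ over the layers.

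By Hoeffding's inequality, the two patterns differ in at most $pk/2$ places with probability at most

$$e^{-p^2k/2}\le N^{-p^2/(2\log m)}.$$

Choose $\alpha=p^2/(8\log m)$ and $\tau=\min\{\tau_0,p/2\}$. By (ii) and a union bound, with probability $1-o(1)$ no such $x'$ in $\mathcal L$ has a pattern within $\tau k$ places of $G(s)$. Together with (i) and (iii), this proves the lemma. ∎
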